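# Robust commitments from convexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Why does a leader keep nearly all of her commitment power when the follower sees only $N$ samples of her play? Muthukumar and Sahai showed that she can come within $\widetilde{\mathcal O}(1/\sqrt N)$ of the Stackelberg payoff when the Stackelberg best-response region has non-empty interior. They also showed that she can exceed that payoff by at most $\mathcal O(1/\sqrt N)$ in any game. We prove each theorem in a few lines. The first follows from convexity and Hoeffding's inequality. The second follows from treating the follower's estimate as a commitment in its own right. For leader payoffs in $[0,1]$, effective dimension $m$ and $n$ follower strategies, this improves their upper bound on the gain from $Cn\sqrt{m/N}$, with $C$ depending on the game, to $\frac12\sqrt{m/N}$.

## 1 Introduction

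An attacker watching a patrol, or a driver watching for speed checks, sees a record of actions and must infer the mixed strategy behind it. This is a problem for the leader who produces the record. Her ideal Stackelberg commitment typically leaves the follower indifferent between several responses, so a tiny estimation error can be costly.

Muthukumar and Sahai [2017] quantified the effect with two theorems: a suitably adjusted commitment loses little, and no commitment gains much. These are Theorems 2 and 3 of their full version (Muthukumar and Sahai [2019]), which makes explicit the non-degeneracy assumption needed for the first. Our contribution is a short proof of both, including the dependence on the effective dimension. Each rests on one observation about the follower's estimate.

- The estimation error can be charged entirely to the small part of the commitment that lies safely inside the best-response region.
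- Whatever the follower does, he would also do it if the leader had committed to his estimate. That commitment earns at most the Stackelberg payoff.

**Related work** The only earlier proofs of these theorems that we know are in Muthukumar and Sahai [2019]. The idea of moving the commitment into its best-response region to withstand sampling error is theirs. Their analysis draws on interior-point geometry and passes through a sequence of lemmas, tracking both the local and the global shape of the region. Ours needs one ball inside the region. The resulting game-dependent constants in the first theorem are expressed differently, and we do not compare them.

Mixing with an interior strategy is a standard device (von Stengel and Zamir [2010], Zu et al. [2021]). The closest use is by Gan et al. [2023, Theorem 1]. They show that a $\delta$-suboptimal follower costs the leader at most $\delta/\Delta$ when the game has an *inducibility gap* $\Delta>\delta$. One could assemble a proof of the first theorem for such games by converting estimation error into follower suboptimality, and then repeating their margin computation. Our identity (6) is a geometric form of that computation and replaces both steps. It also covers games whose gap vanishes because two responses have identical follower payoffs.

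For upper bounds, Lin and Chen [2024] limit the gain from an approximately best-responding agent by perturbing the principal's strategy until the response is exact. In the sampling model no perturbation has to be constructed, because the estimate already is one. Comparing true and empirical strategies is in the spirit of the zero-sum analysis of Blum et al. [2014]. Finally, Karabag et al. [2023] give a game in which loss $\varepsilon$ requires on the order of $1/\varepsilon^2$ observations. Proposition 3 shows that a further logarithm can be necessary.

**Problem formulation** The leader and follower have $m\times n$ payoff matrices $A$ and $B$, with columns $\mathbf a_j$ and $\mathbf b_j$. We normalize the entries of $A$ to lie in $[0,1]$. For general $A$, multiply every error bound by the range of its entries.

Commitments belong to a convex polytope $K$ in the probability simplex $\Delta_m\subset\mathbb R^m$. Under commitment $\mathbf x$, the follower sees i.i.d. plays $\mathbf V_1,\dots,\mathbf V_N\in K$ with mean $\mathbf x$, and forms the estimate
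$$\widehat{\mathbf X}=\frac1N\sum_{t=1}^N\mathbf V_t .$$
In an ordinary normal-form game, $K=\Delta_m$, the plays are standard basis vectors, and $\widehat{\mathbf X}$ is the maximum likelihood estimate. General $K$ allows many pure strategies to be represented in a smaller *effective dimension* $m$. Our bounds hold whichever lottery over pure strategies implements $\mathbf x$.

For $\mathbf z$ in the hyperplane $H=\{\mathbf z:\sum_i z_i=1\}$, let $j^*(\mathbf z)$ be the index $j$ that maximizes
$$\big(\langle\mathbf z,\mathbf b_j\rangle,\ \langle\mathbf z,\mathbf a_j\rangle,\ -j\big)\tag{1}$$
in lexicographic order. Thus the follower best-responds, breaks ties for the leader, and settles remaining ties by index. The last convention is immaterial (Appendix A.2). The ideal and finite-sample payoffs are
$$f_\infty(\mathbf x)=\langle\mathbf x,\mathbf a_{j^*(\mathbf x)}\rangle,\qquad f_N(\mathbf x)=\mathbb E\,\langle\mathbf x,\mathbf a_{j^*(\widehat{\mathbf X})}\rangle ,$$
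and their optimal values over commitments are $f^*_\infty$ and $f^*_N$. Fix a Stackelberg commitment $\mathbf x^*$, that is, a maximizer of $f_\infty$ on $K$. Put
$$j^*=j^*(\mathbf x^*),\qquad \mathcal C=\{\mathbf z\in H: j^*(\mathbf z)=j^*\}.$$
The *Stackelberg best-response region* is $\mathcal C\cap K$.

We measure distance in total variation. If the coordinates of $\mathbf u$ sum to zero, then
$$\|\mathbf u\|:=\tfrac12\sum_i|u_i|=\max_{S\subseteq[m]}\sum_{i\in S}u_i=\max_{\mathbf a\in[0,1]^m}\langle\mathbf u,\mathbf a\rangle,\tag{2}$$
since each expression is the sum of the positive coordinates of $\mathbf u$.

## 2 Main results (examples and theorems)

We state the results here and prove the two theorems in Section 3.

**Fragility of the Stackelberg commitment** Consider the $2\times2$ example used by Muthukumar and Sahai, with payoffs in $[-1,1]$. The leader plays her first strategy with probability $s$. She earns $s$ if the follower's estimate of $s$ is at most $1/2$, and $-s$ otherwise. The Stackelberg commitment $s=1/2$ is ideally worth $1/2$. However, the estimate falls on the wrong side about half the time, so $f_N(1/2)\to0$. The leader should step back from the boundary by slightly more than the typical estimation error.

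**Robust commitments by mixing** Suppose that $\mathcal C\cap K$ has non-empty interior in $H$. This is the assumption that the full version phrases as non-emptiness in $\mathbb R^{m-1}$. Choose $\mathbf y\in K$ and $r>0$ such that
$$\{\mathbf z\in H:\|\mathbf z-\mathbf y\|<r\}\subseteq\mathcal C,\tag{3}$$
and define the commitment $\mathbf x_\varepsilon=(1-\varepsilon)\mathbf x^*+\varepsilon\mathbf y$.

**Theorem 1.** *Assume (3). For every $N\ge1$ and $0<\varepsilon\le1$,*
$$f^*_\infty-f_N(\mathbf x_\varepsilon)\le\varepsilon+2^m e^{-2Nr^2\varepsilon^2}.\tag{4}$$
*In particular:*

*(a) The choice $\varepsilon=\min\big\{1,\frac1r\sqrt{(m+\ln N)/(2N)}\big\}$ gives*
$$f^*_\infty-f_N(\mathbf x_\varepsilon)\le\frac1r\sqrt{\frac{m+\ln N}{2N}}+\frac1N .$$

*(b) For $N\ge m$ and $0<p<1/2$, the choice $\varepsilon=\min\{1,\frac1r(m/N)^p\}$ gives*
$$f^*_\infty-f_N(\mathbf x_\varepsilon)\le\frac1r\Big(\frac mN\Big)^p+e^{-m^{2p}N^{1-2p}}.$$

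Part (a) is the $\widetilde{\mathcal O}(1/\sqrt N)$ guarantee of the 2017 paper. Part (b) is the family of guarantees in the full version. Its last term is at most $\exp(-(N/m)^{1-2p})$, so the whole bound is $\mathcal O((m/N)^p)$ for fixed $p$ and $r$.

The pair $(\mathbf y,r)$ is computed once per game, by adding one linear program (Appendix A.1) to the $n$ that find $\mathbf x^*$ (Conitzer and Sandholm [2006]). Each commitment is then a single convex combination of two stored vectors. In this sense the construction takes constant time.

**Limits on the best achievable payoff** A mistaken follower can also help the leader. The next bound on this benefit needs no assumption on the best-response regions.

**Theorem 2.** *For every game and every $N\ge1$,*
$$f^*_N\le f^*_\infty+\frac12\sqrt{\frac mN}.$$

Adding the two theorems shows that, under (3), the commitment in Theorem 1(a) satisfies
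$$f^*_N-f_N(\mathbf x_\varepsilon)\le\frac12\sqrt{\frac mN}+\frac1r\sqrt{\frac{m+\ln N}{2N}}+\frac1N .\tag{5}$$
This is the $\widetilde{\mathcal O}(1/\sqrt N)$ additive approximation stated as a corollary in the full version.

**Sharpness of the guarantees** Theorem 1 needs both its factor $\sqrt{\ln N}$ and a non-degeneracy assumption. Theorem 2 is optimal in the worst case up to a universal constant. The following examples, verified in Appendix A.3, show this.

**Proposition 3.** *The following hold, with all payoffs in $[-1,1]$.*

*(a) In the $2\times2$ game above, $f^*_N\le f^*_\infty-\frac14\sqrt{(\ln N)/N}$ for all sufficiently large $N$.*

*(b) For each even $m$, there is a zero-sum game with $f^*_N\ge f^*_\infty+\frac1{100}\sqrt{m/N}$ for all $N\ge m$.*

*(c) There is a $2\times3$ game, whose Stackelberg best-response region is one point, with $f^*_\infty=1$ and $f^*_N=0$ for all odd $N$.*

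## 3 Proofs

The only outside result used in this section is the inequality of Hoeffding [1963]: the average of $N$ i.i.d. variables in $[0,1]$ exceeds its mean by at least $t>0$ with probability at most $e^{-2Nt^2}$.

**Proof of Theorem 1.** The set $\mathcal C$ is convex, because the triples (1) are affine in $\mathbf z$ and convex combinations preserve lexicographic inequalities. Under commitment $\mathbf x_\varepsilon$, write
$$\widehat{\mathbf X}=(1-\varepsilon)\,\mathbf x^*+\varepsilon\Big(\mathbf y+\frac{\widehat{\mathbf X}-\mathbf x_\varepsilon}{\varepsilon}\Big).\tag{6}$$
If $\|\widehat{\mathbf X}-\mathbf x_\varepsilon\|<\varepsilon r$, then by (3) this is a convex combination of two points of $\mathcal C$, so the follower plays $j^*$. By Hoeffding's inequality, applied to each of the $2^m$ sets $S$ in (2), this condition fails with probability $q\le2^me^{-2Nr^2\varepsilon^2}$. Since payoffs lie in $[0,1]$,
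$$f_N(\mathbf x_\varepsilon)\ge(1-q)\langle\mathbf x_\varepsilon,\mathbf a_{j^*}\rangle\ge(1-q)(1-\varepsilon)f^*_\infty\ge f^*_\infty-\varepsilon-q .$$
This proves (4).

Parts (a) and (b) are substitutions. If $\varepsilon=1$, their right-hand sides are at least $1$ and there is nothing to prove. Otherwise, the last term of (4) is $(2/e)^m/N\le1/N$ in (a). In (b) it is $2^me^{-2w}\le e^{-w}$, where $w=m^{2p}N^{1-2p}\ge m$. ∎

**Proof of Theorem 2.** Fix a commitment $\mathbf x$ and let $J=j^*(\widehat{\mathbf X})$. Since $\widehat{\mathbf X}\in K$, equation (2) gives
$$\langle\mathbf x,\mathbf a_J\rangle=f_\infty(\widehat{\mathbf X})+\langle\mathbf x-\widehat{\mathbf X},\mathbf a_J\rangle\le f^*_\infty+\|\widehat{\mathbf X}-\mathbf x\|.\tag{7}$$
The $i$th coordinate of a play lies in $[0,1]$ and has mean $x_i$, so its variance is at most $x_i$. Taking expectations and applying Cauchy–Schwarz twice,
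$$f_N(\mathbf x)-f^*_\infty\le\frac12\sum_i\mathbb E|\widehat X_i-x_i|\le\frac12\sum_i\sqrt{\frac{x_i}N}\le\frac12\sqrt{\frac mN}.\qquad∎$$

## References

A. Blum, N. Haghtalab, and A. D. Procaccia. Lazy defenders are almost optimal against diligent attackers. In *AAAI*, pages 573–579, 2014.

V. Conitzer and T. Sandholm. Computing the optimal strategy to commit to. In *ACM Conference on Electronic Commerce*, pages 82–90, 2006.

J. Gan, M. Han, J. Wu, and H. Xu. Robust Stackelberg equilibria. arXiv:2304.14990, 2023.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

M. O. Karabag, S. Smith, N. Mehr, D. Fridovich-Keil, and U. Topcu. When should a leader act suboptimally? The role of inferability in repeated Stackelberg games. arXiv:2310.00468, 2023.

T. Lin and Y. Chen. Generalized principal-agent problem with a learning agent. arXiv:2402.09721, 2024.

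V. Muthukumar and A. Sahai. Robust commitments and partial reputation. Short version, NIPS, 2017.

V. Muthukumar and A. Sahai. Robust commitments and partial reputation. Full version, arXiv:1905.11555, 2019.

A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

B. von Stengel and S. Zamir. Leadership games with convex strategy sets. *Games and Economic Behavior*, 69(2):446–457, 2010.

Y. Zu, K. Iyer, and H. Xu. Learning to persuade on the fly: Robustness against ignorance. In *ACM Conference on Economics and Computation*, 2021.

## A Complements

Section 3 does not depend on this appendix. The two estimates of total variation derived there are classical. The tail bound is the Bretagnolle–Huber–Carol inequality (see van der Vaart and Wellner [1996]).

### A.1 Computing the ball

Put $\mathbf c_j=\mathbf b_{j^*}-\mathbf b_j$ if this vector is non-zero, and $\mathbf c_j=\mathbf a_{j^*}-\mathbf a_j$ otherwise. Discard the indices with $\mathbf c_j=\mathbf 0$, which are $j^*$ and its higher-indexed duplicates. Let $w_j$ be the largest entry of $\mathbf c_j$ minus the smallest.

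Every $\mathbf z\in\mathcal C$ satisfies all the inequalities $\langle\mathbf z,\mathbf c_j\rangle\ge0$. Every $\mathbf z\in H$ that satisfies them strictly lies in $\mathcal C$. By (2), the infimum of $\langle\cdot,\mathbf c_j\rangle$ over the open ball in (3) is $\langle\mathbf y,\mathbf c_j\rangle-rw_j$. It is attained only if $w_j=0$, in which case the function is a non-zero constant on $H$.

Hence, for $r>0$, condition (3) is equivalent to
$$\langle\mathbf y,\mathbf c_j\rangle\ge r\,w_j\quad\text{for all remaining } j.$$
Maximizing $r\le1$ subject to these constraints and $\mathbf y\in K$ is a linear program.

### A.2 Other conventions for the follower

*Remaining ties.* Suppose that ties in both players' payoffs are settled arbitrarily. The proof of Theorem 2 is unchanged. For Theorem 1, let $\mathcal C$ be the convex set on which $j^*$ lexicographically maximizes the first two entries of (1). Identity (6) shows that $\mathcal C$ contains the open ball of radius $\varepsilon r$ about $\mathbf x_\varepsilon$.

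Suppose $j$ ties with $j^*$ in both entries at a point of this ball. The affine function $\langle\cdot,\mathbf b_{j^*}-\mathbf b_j\rangle$ has a local minimum of zero there, so $\mathbf b_j=\mathbf b_{j^*}$. The same argument then gives $\mathbf a_j=\mathbf a_{j^*}$. The payoff bound is therefore unaffected.

*Constrained likelihood.* When $K\ne\Delta_m$, one could instead let the follower observe indices in $[m]$ drawn from $\mathbf x$ and maximize the likelihood over $K$. Write $\mathbf P$ for the empirical distribution and $\widehat{\mathbf X}\in K$ for the maximizer.

If $\mathcal C\cap K$ has non-empty interior, choose the ball in (3) inside it. Then $\|\mathbf P-\mathbf x_\varepsilon\|<\varepsilon r$ implies $\mathbf P\in\mathcal C\cap K$ by (6), and so $\widehat{\mathbf X}=\mathbf P$. Theorem 1 follows as before.

For Theorem 2, maximality of the likelihood gives $\mathrm{KL}(\mathbf P\|\widehat{\mathbf X})\le\mathrm{KL}(\mathbf P\|\mathbf x)$. Pinsker's inequality $\|\mathbf P-\mathbf Q\|^2\le\frac12\mathrm{KL}(\mathbf P\|\mathbf Q)$, the triangle inequality and $\ln t\le t-1$ give
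$$\|\widehat{\mathbf X}-\mathbf x\|^2\le2\,\mathrm{KL}(\mathbf P\|\mathbf x)\le2\sum_{i:\,x_i>0}\frac{(P_i-x_i)^2}{x_i}.$$
The right side has mean at most $2m/N$. Thus (7) yields $f^*_N\le f^*_\infty+\sqrt{2m/N}$ under this convention.

### A.3 Proof of Proposition 3

Here $K=\Delta_m$. We use a standard change of measure. If $\mathbf x$ has full support and $E$ is an event determined by the $N$ plays, Cauchy–Schwarz applied to the likelihood ratio gives
$$\mathbb P_{\mathbf x'}(E)^2\le\mathbb P_{\mathbf x}(E)\Big(\sum_i\frac{(x_i')^2}{x_i}\Big)^N.\tag{8}$$

**(a)** Let $\pi(s)$ be the probability that the estimate exceeds $1/2$. It is non-decreasing in $s$, and $f_N(s)=s(1-2\pi(s))$. Since $\pi(1/2)\to1/2$, we have $\pi(1/2)\ge1/3$ for large $N$. Put $\delta=\frac14\sqrt{(\ln N)/N}$. By (8),
$$\pi(\tfrac12-\delta)\ge\tfrac19(1-4\delta^2)^N=\big(\tfrac19+o(1)\big)N^{-1/4}\ge\delta$$
for large $N$. We now have $f_N(s)\le s$ on $[0,\frac12-\delta]$, $f_N(s)\le\frac12(1-2\delta)$ on $[\frac12-\delta,\frac12]$, and $f_N(s)\le\frac13$ on $[\frac12,1]$. Each bound is at most $\frac12-\delta$.

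**(b)** The follower chooses $S\subseteq[m/2]$ and pays the leader $\sum_{i\in S}(x_{2i-1}-x_{2i})$. The empty set and the uniform commitment show that $f^*_\infty=0$.

Put $\theta=\frac12\sqrt{m/N}\le\frac12$, and commit to $x_{2i-1}=(1+\theta)/m$ and $x_{2i}=(1-\theta)/m$. Each element of $S$ pays the leader $2\theta/m$, and the follower includes every $i$ with $\widehat X_{2i-1}<\widehat X_{2i}$. By symmetry, $f_N(\mathbf x)\ge\theta\,\mathbb P_{\mathbf x}(E)$, where $E=\{\widehat X_1<\widehat X_2\}$.

Let $\mathbf x'$ be $\mathbf x$ with its first two coordinates replaced by $1/m$. A positive number of fair coin tosses ends in a tie with probability at most $1/2$, so
$$\mathbb P_{\mathbf x'}(E)\ge\tfrac14\big(1-(1-2/m)^N\big)\ge\tfrac14(1-e^{-2})>\tfrac15 .$$
Also,
$$\sum_i\frac{(x'_i)^2}{x_i}=1+\frac{2\theta^2}{m(1-\theta^2)}\le1+\frac2{3N}.$$
Since $e^{2/3}<2$, inequality (8) gives $\mathbb P_{\mathbf x}(E)\ge1/50$. Hence $f_N(\mathbf x)\ge\frac1{100}\sqrt{m/N}$.

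**(c)** Against $(s,1-s)$, let the three responses pay the follower $1-2s$, $0$ and $2s-1$, and pay the leader $0$, $1$ and $0$. The middle response is chosen only at $s=1/2$, so $f^*_\infty=1$. For odd $N$ the estimate never equals $1/2$, so $f^*_N=0$. ∎
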